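\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimizing Pentagons in the Plane up to a Cubic Error, and Exactly under Central Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimizing Pentagons up to a Cubic Error}
\institute{}
\maketitle

\begin{abstract}
How few convex pentagons can $n$ points in general position in the plane determine? Guided by SAT solvers, Subercaseaux, Mackey, Heule and Martins conjectured that the minimum $\mu_5(n)$ equals their upper bound $Z(n)=\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}$. We prove that $\mu_5(n)\ge Z(n)-O(n^3)$. This determines the two leading terms of $\mu_5(n)$, and in particular the minimum density of pentagons is $1/16$. For even $n$ we also prove an inequality with no error term. It gives the conjectured bound for every set that has at least $4\binom{k+2}{2}$ $(\le k)$-edges for each $k\le n/2-2$, and it shows that the minimum over centrally symmetric sets is exactly $Z(n)$. Finally, we construct a new family of even-sized sets with $Z(n)$ pentagons, which includes sets with a triangular hull and threefold symmetry. No proof uses a computer. The exact conjecture for arbitrary sets remains open.
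\end{abstract}

\section{Introduction}\label{sec:intro}

Computer search often finds the answer to an extremal problem well before anyone can explain it. A solver produces the optimal values for small instances, a pattern appears, and a construction is read off from the solutions. A matching lower bound for all sizes is another matter, since the certificates for small instances rarely suggest a general argument. This article supplies such an argument, up to lower-order terms, for a formula that was discovered in this way.

\paragraph{\bf The Pentagon Minimization Problem.}
Erd\H{o}s and Szekeres~\cite{ES} showed that every large planar set in general position (no three points on a line) contains $k$ points in convex position. Erd\H{o}s and Guy~\cite{EG} asked for the least number $\mu_k(n)$ of such convex $k$-gons among $n$ points. The ratio $\mu_k(n)/\binom nk$ is non-decreasing, and its limit is denoted by $c_k$. For $k=4$ this is the rectilinear crossing number problem, where even $c_4$ is unknown. For $k=5$, Subercaseaux, Mackey, Heule and Martins~\cite{SMHM} gave two constructions, the \emph{parabolic} one and the \emph{pinwheel}, whose number of pentagons is
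\begin{equation}\label{eq:Z}
Z(n):=\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}=\frac{n^5}{1920}-\frac{n^4}{96}+O(n^3).
\end{equation}

\begin{conjecture}[\cite{SMHM}]\label{conj}
For every $n$ we have $\mu_5(n)=Z(n)$.
\end{conjecture}

\paragraph{\bf Earlier Lower Bounds.}
The conjecture was verified by MaxSAT for $n\le16$~\cite{SMHM}, and later for $n=18$ by Battleman, Reeves and Heule (see~\cite{MS}). Goaoc et al.~\cite{GHJSV}, who attribute the conjecture $c_5=1/16$ to \'Abrego, proved $c_5\ge0.0608516$ with flag algebras. The best published bound, $c_5\ge0.062249116$, comes from a two-month flag algebra computation by Choi, Lidick\'y, Kim and Joo~\cite{CLKJ}. The work closest to ours in method is that of Mackey and Subercaseaux~\cite{MS}. They obtained $c_5\ge(5\sqrt5-11)/4\approx0.045$ by hand from counting identities, and one of those identities is our starting point.

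\begin{table}[t]
\caption{Progress on Conjecture~\ref{conj}. Centrally symmetric sets have even size.}\label{tab}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & Previously~\cite{CLKJ,MS,SMHM} & \textbf{This article}\\
\midrule
$Z(n)-\mu_5(n)$ & $O(n^5)$ & $O(n^3)$\\
$c_5$ & $[0.062249116,\,0.0625]$ & $1/16$\\
Centrally symmetric minimum & $Z(n)$ for $n\le18$ & $Z(n)$ for all even $n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\bf Our contributions and outline.}
Table~\ref{tab} summarizes the results. After fixing notation in Section~\ref{sec:background}, we show in Section~\ref{sec:encoding} that every circulation on the complete graph of a point set gives a lower bound on its number of pentagons. Section~\ref{sec:sweep} proves two inequalities that tell us which circulation to use. In Section~\ref{sec:lower} we combine them to obtain our main result,
\[
\mu_5(n)=Z(n)-O(n^3).
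\]
Section~\ref{sec:exact} removes the error term for even-sized sets with sufficiently many $(\le k)$-edges, among them all centrally symmetric sets. Section~\ref{sec:construction} gives a third construction with $Z(n)$ pentagons for even $n$. We do not prove Conjecture~\ref{conj} in full, and Section~\ref{sec:conclusion} discusses what is left.

\section{Background}\label{sec:background}

Throughout, $P$ is a set of $n\ge5$ points in general position, and $X_k$ is its number of convex $k$-gons. After a rotation the $x$-coordinates are distinct, and we say that a point is \emph{earlier} than another if its $x$-coordinate is smaller. The orientation $\sigma(a,b,c)$ is $1$ for a counterclockwise triple and $-1$ for a clockwise one. We write $y_+=\max(y,0)$. All constants in $O(\cdot)$ are absolute.

\paragraph{\bf Edges.}
For distinct $a,b\in P$, let $L_{ab}$ be the number of points to the left of the directed line $ab$, and put
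\[
h_{ab}=L_{ab}-\frac{n-2}{2},\qquad s_{ab}=\operatorname{sgn}h_{ab},\qquad
H_1=\sum_{\{a,b\}}|h_{ab}|,\qquad H_2=\sum_{\{a,b\}}h_{ab}^2 .
\]
The pair $\{a,b\}$ is \emph{halving} if $h_{ab}=0$. The ordered pair $(a,b)$ is a \emph{$k$-edge} if exactly $k$ points lie to its right. We let $e_k$ be the number of $k$-edges and $E_{\le k}=e_0+\dots+e_k$.

\paragraph{\bf Triangles.}
Let $t$ be a triangle with vertices in $P$. Any other point of $P$ is on the inner side of three, two or one of the lines bounding $t$. Accordingly, we say that it is \emph{inside} $t$, \emph{across} a side of $t$, or \emph{behind} a vertex of $t$. Let $\tau(t)$, $\gamma(t)$ and $\nu(t)$ count the points of these three kinds, so that $\tau+\gamma+\nu=n-3$. A point forms a convex quadrilateral with $t$ exactly when it is across a side. We center this count by setting
\[
\xi(t)=\gamma(t)-\frac{n-4}{2}.
\]

\paragraph{\bf Circulations.}
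An \emph{edge function} assigns reals $u_{ab}=-u_{ba}$ to the ordered pairs of points; $h$ and $s$ are examples. It is a \emph{circulation} if $\sum_b u_{ab}=0$ for every $a$. A \emph{triangle function} assigns a real to each triangle. Inner products and norms are sums over unordered pairs and over triangles, respectively. For an edge function $u$, a counterclockwise triangle $t=(a,b,c)$ and a triangle function $\beta$, define
\[
(\delta u)(t)=u_{ab}+u_{bc}+u_{ca},\qquad
(\partial\beta)_{ab}=\sum_{c\ne a,b}\sigma(a,b,c)\,\beta(\{a,b,c\}).
\]
Thus $\partial\beta$ is the circulation that sends $\beta(t)$ units counterclockwise around each $t$. In particular $h=\frac12\partial\mathbf 1$ is a circulation. We have
\begin{equation}\label{eq:adjoint}
\ip{\delta u}{\beta}=\ip{u}{\partial\beta},\qquad\text{and}\qquad
\partial\delta\varphi=n\varphi\quad\text{for every circulation }\varphi,
\end{equation}
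where the second identity holds because $(\partial\delta\varphi)_{ab}=\sum_{c\in P}(\varphi_{ab}+\varphi_{bc}+\varphi_{ca})$.

\section{Encoding Pentagons by Circulations}\label{sec:encoding}

We first express $X_5$ through two sums of squares. Equation~\eqref{eq:X5} below is an exact form of~\cite[Lemma~9]{MS}. The relation between $H_2$ and $X_4$ in its proof is the known formula for crossings in terms of $k$-edges~\cite{AF05,LVWW}.

\begin{lemma}\label{lem:identity}
We have $\sum_t\xi(t)=4H_2-\frac{n+2}{2}\binom n3$ and
\begin{equation}\label{eq:X5}
8X_5=\|\xi\|^2+(n-8)H_2-\frac{n^2-2n-38}{10}\binom n3 .
\end{equation}
\end{lemma}

\begin{proof}
Expand $4H_2=\sum_{\{a,b\}}\bigl(\sum_c\sigma(a,b,c)\bigr)^2$. The diagonal terms give $3\binom n3$. Of the six lines spanned by four points, two separate the remaining pair if the points are in convex position, and three do otherwise. So a $4$-set contributes $4$ if it is convex and $0$ if it is not, and
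\[
H_2=X_4+\tfrac34\tbinom n3 .
\]
Together with $\sum_t\gamma(t)=4X_4$, this gives the first claim.

A $5$-set whose hull has $5$, $4$ or $3$ vertices contains $j=5$, $3$ or $1$ convex quadrilaterals, respectively. Hence $(j-1)(j-3)=j(j-1)-3j+3$ is $8$ for a convex pentagon and $0$ otherwise. Two $4$-subsets of a $5$-set share a triangle, so summing over all $5$-sets yields
\begin{align*}
8X_5&=\sum_t\gamma(t)(\gamma(t)-1)-3(n-4)X_4+3\tbinom n5\\
&=\|\xi\|^2+(n-8)X_4-\tfrac{(n-4)^2}{4}\tbinom n3+3\tbinom n5 .
\end{align*}
Substituting $X_4=H_2-\frac34\binom n3$ gives~\eqref{eq:X5}. \qed
\end{proof}

Next we show that $\xi$ comes from an edge function, using the device of Eppstein et al.~\cite{EORW} for counting points in triangles. For $a$ earlier than $b$, consider the points whose $x$-coordinate is strictly between theirs. Let $z_{ab}$ be the number of these points above the line $ab$ minus the number below it. Put $z_{ba}=-z_{ab}$ and
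\[
w=h-z .
\]

\begin{lemma}\label{lem:w}
We have $\delta z=2\tau+1$ and $\delta w=\xi$. Consequently, every circulation $\varphi$ satisfies
\begin{equation}\label{eq:square}
\|\xi\|^2=\|\xi-\delta\varphi\|^2+n\bigl(2\ip w\varphi-\|\varphi\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
List the vertices of a triangle as $a,b,c$ by increasing $x$-coordinate. If $b$ is below $ac$, then $(a,b,c)$ is counterclockwise. In $z_{ab}+z_{bc}-z_{ac}$, each inside point then contributes $2$, the vertex $b$ contributes $1$, and all other points contribute $0$. If $b$ is above $ac$, both the contributions and the orientation change sign. So $\delta z=2\tau+1$.

Counting the points on the inner side of each of the three lines gives
\[
\delta h=3\tau+2\gamma+\nu+3-\tfrac32(n-2)=\xi+2\tau+1 ,
\]
and hence $\delta w=\xi$. Finally, \eqref{eq:adjoint} gives $\ip{\xi}{\delta\varphi}=n\ip w\varphi$ and $\|\delta\varphi\|^2=n\|\varphi\|^2$. \qed
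\end{proof}

To use~\eqref{eq:square} we need circulations whose product with $w$ we can compute. One is $h$, for which Lemmas~\ref{lem:identity} and~\ref{lem:w} give
\begin{equation}\label{eq:wh}
\ip wh=\frac12\sum_t\xi(t)=2H_2-\frac{n+2}{4}\binom n3 .
\end{equation}
Another is $s$. We treat it by random sampling in the manner of Clarkson and Shor~\cite{CS}, together with Efron's identity~\cite{Efron}.

\begin{lemma}\label{lem:s}
The edge function $s$ is a circulation, and
\[
\ip ws=\begin{cases}
3H_1-\|s\|^2-(n-1)m(m-1)&\text{if }n=2m,\\
3H_1-(n-1)m(m+1)&\text{if }n=2m+1.
\end{cases}
\]
In both cases $\ip ws=3H_1-n^3/4+O(n^2)$.
\end{lemma}

\begin{proof}
Obtain $R\subseteq P$ by deleting each point independently with probability $q\in(0,1)$. Let $C$ be the set of counterclockwise boundary edges of $\operatorname{conv}R$. It consists of two opposite edges if $|R|=2$, and it is empty if $|R|\le1$. A $k$-edge lies in $C$ with probability $(1-q)^2q^k$. Every point has the same in-degree and out-degree in $C$. Taking expectations and comparing coefficients in $q$, we see that the same holds for the set of $k$-edges, for each $k$. Now $s$ sends one unit along every $k$-edge with $k\le K:=\lfloor(n-3)/2\rfloor$, so $s$ is a circulation.

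Let $U$ be the number of points of $P$ outside $\operatorname{conv}R$. Triangulating $\operatorname{conv}R$ by diagonals and using $\delta z=2\tau+1$, we get
\[
\sum_{(a,b)\in C}z_{ab}=2(n-1)-2U-|C|+2\cdot\mathbf 1_{R=\emptyset},
\]
and this formula is also correct when $|R|\le2$. For a point $y$, the event $y\notin\operatorname{conv}(R\setminus\{y\})$ is independent of whether $y\in R$. Hence $\mathbb E\,U$ is $q/(1-q)$ times the expected number of vertices of $\operatorname{conv}R$, that is,
\[
\mathbb E\,U=\frac{q}{1-q}\,\mathbb E|C|+nq^n .
\]
Write $Y_k$ for the sum of $z$ over the $k$-edges. The last two equations give
\[
\sum_kY_kq^k=\frac{2(n-1)(1-q^n)}{(1-q)^2}-\frac{1+q}{1-q}\sum_ke_kq^k ,
\]
so $Y_k=2(n-1)(k+1)-e_k-2\sum_{j<k}e_j$ for $k\le n-2$. Summing over $k\le K$,
\[
\ip zs=(n-1)(K+1)(K+2)-\sum_{k\le K}(2K-2k+1)\,e_k .
\]
On a $k$-edge, $2K-2k+1$ equals $2h-1$ if $n$ is even and $2h$ if $n$ is odd. The claim follows from $\ip ws=H_1-\ip zs$. \qed
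\end{proof}

\section{Two Sweep Inequalities}\label{sec:sweep}

By~\eqref{eq:X5}, we have to show that $\|\xi\|^2$ is large whenever $H_2$ is small. We link the two through one statistic of triangles. Write each triangle counterclockwise as $t=(p,a,b)$, where $p$ is its earliest vertex. Among the points \emph{later than $p$}, let $\ell(t)$ count those across $pa$, and let $r(t)$ count those across $pb$. Define
\[
B(t)=\tau(t)-\ell(t)-r(t).
\]
Every point behind $p$ is earlier than $p$. Hence exactly $\tau+\ell+r$ of the points later than $p$ lie strictly on the same side of the line $ab$ as $p$.

The first inequality will show that if $H_2$ is small, then $|B|$ often exceeds $n/2$.

\begin{proposition}\label{prop:convex}
Let $f\colon\mathbb Z\to\mathbb R$ be convex with $f(j)=f(-1-j)$ for all $j$, and let $F(y)=\sum_{j=0}^{y-1}f(j)$. Then
\[
\sum_{(a,b)}F(L_{ab})+\sum_tf(B(t))\;\ge\;4\Theta,\qquad\text{where}\quad
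\Theta=\sum_{j=0}^{n-3}\binom{n-1-j}{2}f(j)
\]
and the first sum is over ordered pairs of distinct points.
\end{proposition}

\begin{proof}
For $p$ earlier than $a$, let $u(p,a)$ and $d(p,a)$ be the numbers of points later than $p$ that lie above and below the line $pa$. If $N$ points are later than $p$, then each of $u(p,\cdot)$ and $d(p,\cdot)$ takes the values $0,\dots,N-1$ once. So $u>j$ holds for exactly $\binom{n-1-j}{2}$ pairs, and likewise for $d$. Therefore
\begin{equation}\label{eq:theta}
\sum_{p\text{ earlier than }a}\bigl(F(u(p,a))+F(d(p,a))\bigr)=2\Theta .
\end{equation}
We use this to evaluate two sums over triangles.

First, fix an ordered pair $(a,b)$. Let $L'$ count the points to its left that are later than the earlier of $a$ and $b$. The remaining $L_{ab}-L'$ points to its left are the points $p$ for which $(p,a,b)$ is a triangle in our notation. For such a $p$, the number $\tau+\ell+r$ counts the points to the left of $ab$ that are later than $p$. It thus takes each of the values $L',\dots,L_{ab}-1$ once. For the two directions of a pair, the values of $L'$ are the numbers $u$ and $d$ of that pair. By~\eqref{eq:theta},
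\begin{equation}\label{eq:first}
\sum_tf(\tau+\ell+r)=\sum_{(a,b)}F(L_{ab})-2\Theta .
\end{equation}

Second, fix $p$ earlier than $a$, and discard the points earlier than $p$. As in Lov\'asz's argument on halving lines~\cite{Lovasz}, rotate a line about $a$ through a half-turn, starting and ending at the line $pa$. We follow the open half-plane that contains $p$, and choose the sense of rotation so that it starts as the lower half-plane and ends as the upper one. Each of the $u$ upper points enters it once, and each of the $d$ lower points leaves it once. Consider the number of upper points minus the number of lower points in the half-plane. Its values just before these events are $-d,-d+1,\dots,u-1$. We can identify these values as follows.
\begin{itemize}
\item Just before an upper point $b$ enters, the value is $\tau+r-\ell$, evaluated at the triangle $(p,a,b)$.
\item Just before a lower point $c$ leaves, the value is $r-(\tau+\ell+1)$, evaluated at the triangle $(p,c,a)$.
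\end{itemize}
By the symmetry of $f$, we have $f(r-\tau-\ell-1)=f(\tau+\ell-r)$, and the sum of $f$ over all the values is $F(u)+F(d)$. As the pair $(p,a)$ varies, every triangle occurs once in each of the two roles. By~\eqref{eq:theta},
\begin{equation}\label{eq:second}
\sum_t\bigl(f(\tau+r-\ell)+f(\tau+\ell-r)\bigr)=2\Theta .
\end{equation}

Since $\ell+r\ge|\ell-r|$, convexity gives
\[
f(\tau+\ell+r)+f(\tau-\ell-r)\ge f(\tau+r-\ell)+f(\tau+\ell-r)
\]
for every triangle. Sum this over $t$ and apply~\eqref{eq:first} and~\eqref{eq:second}. \qed
\end{proof}

The second inequality shows that, in~\eqref{eq:square}, it pays to send one unit of flow around each triangle with $|B|$ above roughly $n/2$, however these triangles overlap. Like the hypermetric inequalities~\cite{DL}, it rests on the fact that $j^2\ge j$ for every integer $j$.

\begin{proposition}\label{prop:integer}
Let $\beta$ be an integer-valued triangle function and let $\psi=\partial\beta$. Then
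\[
2\ip w\psi-\|\psi\|^2\;\ge\;\sum_t\Bigl(\beta(t)\bigl(1-2B(t)\bigr)-n\,\beta(t)^2\Bigr).
\]
\end{proposition}

\begin{proof}
The hull of a $4$-set $Q$ can be tiled by triangles of $Q$ in two ways, and each of the four triangles belongs to exactly one of the tilings. We call one tiling \emph{positive}. For convex $Q$ it is the one that uses the diagonal through the earliest point, and for non-convex $Q$ it is the one with three triangles. Put $\epsilon_Q(t)=1$ if $t$ belongs to the positive tiling, and $\epsilon_Q(t)=-1$ otherwise.

Two triangles $t,t'$ of $Q$ lie on opposite sides of their common edge if they belong to the same tiling, and on the same side otherwise. So the inner product of their counterclockwise boundaries is $-\epsilon_Q(t)\epsilon_Q(t')$. It follows that
\begin{align*}
\|\psi\|^2&=3\|\beta\|^2+\sum_Q\Bigl[\sum_{t\subset Q}\beta(t)^2-\Bigl(\sum_{t\subset Q}\epsilon_Q(t)\beta(t)\Bigr)^2\Bigr]\\
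&\le n\|\beta\|^2-\sum_t\beta(t)\sum_{Q\supset t}\epsilon_Q(t),
\end{align*}
where we used $j^2\ge j$ and the fact that each triangle lies in $n-3$ sets $Q$.

Let $t=(p,a,b)$ and $Q=t\cup\{y\}$. If $y$ is inside $t$ then $\epsilon_Q(t)=-1$, and if $y$ is behind a vertex then $\epsilon_Q(t)=1$. If $y$ is across a side, then $\epsilon_Q(t)=1$ exactly when that side contains the earliest point of $Q$. This happens exactly when $y$ is counted by $\ell$ or $r$. Hence
\[
\sum_{Q\supset t}\epsilon_Q(t)=\nu-\tau+2(\ell+r)-\gamma=n-3-2\gamma-2B=1-2\xi-2B .
\]
Substituting this above and using $\ip\xi\beta=\ip w\psi$ completes the proof. \qed
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every set of $n$ points in general position in the plane has at least $Z(n)-Cn^3$ convex pentagons. Hence
\[
\mu_5(n)=\frac{n^5}{1920}-\frac{n^4}{96}+O(n^3).
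\]
\end{theorem}

\begin{proof}
We may assume $n\ge5$. Let
\[
f(j)=\bigl(|2j+1|-n-4\bigr)_+ ,
\]
which satisfies the hypotheses of Proposition~\ref{prop:convex}. We will bound $\Phi:=\sum_tf(B(t))$ from below in terms of $H_1$ and $H_2$, and then bound $\|\xi\|^2$ from below in terms of $\Phi$.

\medskip\noindent\textbf{Step 1: a lower bound for $\Phi$.}
For all but at most one $j\ge0$ we have $f(j)=\int_j^{j+1}(2y-n-4)_+\,dy$, and for the exceptional $j$ the two sides differ by $1/4$. Thus $F(L_{ab})=(h_{ab}-3)_+^2+O(1)$, and
\[
F(L_{ab})+F(L_{ba})=h_{ab}^2-6|h_{ab}|+O(1).
\]
Moreover, $\binom{n-1-j}{2}=\frac12(n-1-y)^2-\frac18$ at $y=j+\frac12$, so the midpoint rule gives
\[
4\Theta=\int_{(n+4)/2}^{n-1}2(n-1-y)^2(2y-n-4)\,dy+O(n^2)=\frac13\Bigl(\frac n2-3\Bigr)^4+O(n^2).
\]
Proposition~\ref{prop:convex} therefore yields
\begin{equation}\label{eq:step1}
H_2-6H_1+\Phi\;\ge\;\frac{n^4}{48}-\frac{n^3}{2}-O(n^2).
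\end{equation}

\medskip\noindent\textbf{Step 2: the circulation.}
Define
\[
\beta(t)=\begin{cases}
-1&\text{if }2B(t)+1>n+4,\\
\phantom{-}1&\text{if }2B(t)+1<-n-4,\\
\phantom{-}0&\text{otherwise,}
\end{cases}
\]
so that $\beta(t)=0$ exactly when $f(B(t))=0$. Put
\[
\psi=\partial\beta,\qquad \eta=\frac2n(h-\psi)-s,\qquad\varphi=\psi+\eta .
\]
All three are circulations. The part $\psi$ is responsible for the leading term of the theorem, and the correction $\eta$ for the second term. Since $|h_{ab}|\le n/2$ and $|\psi_{ab}|\le n$, we have $|\eta_{ab}|\le4$, and so $\|\eta\|^2=O(n^2)$. By~\eqref{eq:square} and $h=w+z$,
\begin{align}
\frac1n\|\xi\|^2&\ge2\ip w\psi-\|\psi\|^2+2\ip{w-\psi}{\eta}-\|\eta\|^2\notag\\
&=\Sigma+\frac4n\ip wh-2\ip ws-O(n^2),\label{eq:step2}
\end{align}
where
\[
\Sigma=\Bigl(1-\frac4n\Bigr)\bigl(2\ip w\psi-\|\psi\|^2\bigr)-\frac4n\ip z\psi+2\ip s\psi .
\]

\medskip\noindent\textbf{Step 3: $\Sigma\ge\Phi$.}
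We have $\ip z\psi=\ip{2\tau+1}{\beta}$ and $\ip s\psi=\ip{\delta s}{\beta}$. Proposition~\ref{prop:integer} and $\tau-B=\ell+r$ then give $\Sigma\ge\sum_{t:\,\beta(t)\ne0}g(t)$, where
\[
g=\beta\,(1-2B)-n+4-\frac8n\,\beta\,(\ell+r+1)+2\beta\,\delta s .
\]
It suffices to check that $g(t)\ge f(B(t))$ in the following two cases.
\begin{itemize}
\item If $\beta(t)=-1$, then $\delta s\le3$ gives $g\ge2B-3-n=f(B)$.
\item If $\beta(t)=1$ and $t=(p,a,b)$, then $L_{ab}\ge\ell+r\ge-B>n/2$. Hence $s_{ab}=1$ and $\delta s\ge-1$. Since $\ell+r+1\le n$, we get $g\ge-2B-5-n=f(B)$.
\end{itemize}

\medskip\noindent\textbf{Step 4: conclusion.}
By~\eqref{eq:wh} and Lemma~\ref{lem:s},
\[
\frac4n\ip wh-2\ip ws=\frac8nH_2-6H_1+\frac{n^3}{3}+O(n^2).
\]
Combining this with~\eqref{eq:step2}, Step~3 and~\eqref{eq:step1}, we obtain
\begin{align*}
\|\xi\|^2+(n-8)H_2&\ge n\Bigl(H_2-6H_1+\Phi+\frac{n^3}{3}\Bigr)-O(n^3)\\
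&\ge\frac{n^5}{48}-\frac{n^4}{6}-O(n^3).
\end{align*}
The term subtracted in~\eqref{eq:X5} is $n^5/60-n^4/12+O(n^3)$. Therefore
\[
8X_5\ge\frac{n^5}{240}-\frac{n^4}{12}-O(n^3),
\]
which is $8Z(n)-O(n^3)$ by~\eqref{eq:Z}. The upper bound $\mu_5(n)\le Z(n)$ is~\cite[Theorem~1]{SMHM}. \qed
\end{proof}

\section{Exact Bounds for Even $n$}\label{sec:exact}

The proof above discards the term $\|\xi-\delta\varphi\|^2$ of~\eqref{eq:square}. When $n$ is even and $\varphi=s/2$, parity bounds this term from below, and we get an inequality with no error term.

\begin{theorem}\label{thm:even}
Every set of $n=2m\ge8$ points in general position satisfies
\[
X_5\;\ge\;Z(n)+\frac18\sum_{k=0}^{m-2}\bigl((n-8)(n-3-2k)+3n\bigr)\Bigl(E_{\le k}-4\tbinom{k+2}{2}\Bigr).
\]
In particular, $X_5\ge Z(n)$ if $E_{\le k}\ge4\binom{k+2}{2}$ for all $0\le k\le m-2$.
\end{theorem}

\begin{proof}
Let $N_0=\binom n2-\|s\|^2$ be the number of halving pairs. For each $a$, the sum $\sum_{b\ne a}s_{ab}$ vanishes and has an odd number of terms, so one of its terms is zero. Thus $N_0\ge m$.

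Let $s^0$ be the edge function with an independent uniformly random sign on each halving pair, and the value zero elsewhere. Then $\delta(s+s^0)$ is odd on every triangle, while $\xi$ is an integer. Moreover, $\mathbb E\,\delta s^0=0$ and $\mathbb E\|\delta s^0\|^2=(n-2)N_0$. Hence
\[
\frac14\binom n3\le\mathbb E\,\bigl\|\xi-\tfrac12\delta s-\tfrac12\delta s^0\bigr\|^2=\bigl\|\xi-\tfrac12\delta s\bigr\|^2+\frac{n-2}{4}N_0 .
\]
We now apply~\eqref{eq:square} with $\varphi=s/2$, then Lemma~\ref{lem:s}, and finally $N_0\ge m$:
\begin{align*}
\|\xi\|^2&\ge\tfrac14\tbinom n3-\tfrac{n-2}{4}N_0+n\ip ws-\tfrac n4\|s\|^2\\
&=\tfrac14\tbinom n3+3nH_1-n(n-1)m(m-1)-\tfrac{5n}{4}\tbinom n2+\bigl(n+\tfrac12\bigr)N_0\\
&\ge\tbinom n3+3n\Bigl(H_1-4\tbinom{m+1}{3}\Bigr).
\end{align*}
A direct expansion shows that
\begin{multline*}
\binom n3+(n-8)\frac{m^2(m^2-1)}{3}-\frac{n^2-2n-38}{10}\binom n3\\
=\frac{n(n-2)(n-4)(n-6)(n-8)}{240}=8Z(n).
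\end{multline*}
So~\eqref{eq:X5} gives
\[
8\bigl(X_5-Z(n)\bigr)\ge(n-8)\Bigl(H_2-\frac{m^2(m^2-1)}{3}\Bigr)+3n\Bigl(H_1-4\binom{m+1}{3}\Bigr).
\]
Since $h=m-1-k$ on a $k$-edge, we have
\[
H_1=\sum_{k=0}^{m-2}E_{\le k},\qquad H_2=\sum_{k=0}^{m-2}(n-3-2k)E_{\le k}.
\]
When $E_{\le k}$ is replaced by $4\binom{k+2}{2}$, these sums become $4\binom{m+1}{3}$ and $m^2(m^2-1)/3$. The theorem follows. \qed
\end{proof}

\paragraph{\bf Symmetric Sets.}
A centrally symmetric set of more than one point in general position cannot contain its center, so it has even size. We bound its $(\le k)$-edges by deleting hull vertices, as was done for general sets in~\cite{AGOR}.

\begin{theorem}\label{thm:symmetric}
For every even $n$, the minimum number of convex pentagons in a centrally symmetric set of $n$ points in general position is exactly $Z(n)$.
\end{theorem}

\begin{proof}
Let $P=-P$ have $n=2m$ points. The lower bound is trivial for $n\le8$. By Theorem~\ref{thm:even}, it suffices to show that $E_{\le k}(P)\ge4\binom{k+2}{2}$ for $k\le m-2$. We use induction on $k$, starting from $E_{\le-1}=0$.

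Let $v$ be a hull vertex and $P'=P\setminus\{v,-v\}$. For each $j\le k$, one $j$-edge of $P$ leaves $v$ and one enters $v$, and the same holds at $-v$. These $4(k+1)$ edges are distinct because $\{v,-v\}$ is halving.

Now take a $j$-edge of $P'$ with $j\le k-1\le m-3$. If the origin were on its line, we would have $j=m-2$. If the origin were to its right, we would have $j\ge m-1$. So the origin is to its left, and at most one of $v$ and $-v$ is to its right. The edge is therefore counted by $E_{\le k}(P)$, and
\[
E_{\le k}(P)\ge E_{\le k-1}(P')+4(k+1)\ge4\tbinom{k+2}{2}.
\]

The bound is attained by the set in Proposition~\ref{prop:arms} below with $n_1=n_2=0$, which is symmetric about the midpoint of $o_0o_3$. \qed
\end{proof}

Subercaseaux et al.~\cite{SMHM} asked whether the fourfold rotational symmetry of their pinwheel may be assumed when minimizing pentagons. Fourfold symmetry implies central symmetry, and the pinwheel has $Z(n)$ pentagons. So by Theorem~\ref{thm:symmetric}, for each $n$ divisible by $4$, some optimal set has fourfold symmetry if and only if $\mu_5(n)=Z(n)$.

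\section{The Three-Armed Construction}\label{sec:construction}

One might hope that every set with few pentagons satisfies the condition on $E_{\le k}$ in Theorem~\ref{thm:even}. The following construction shows that this is false. It replaces each point of a small set by a flat cluster along a halving line, a technique familiar from crossing numbers~\cite{AF07}.

For $j\in\mathbb Z_6$, let $v_j=(\cos\frac{j\pi}{3},\sin\frac{j\pi}{3})$, and let $v_j^\perp$ be $v_j$ turned counterclockwise by a right angle. Put $o_j=v_j$ for even $j$ and $o_j=v_j/4$ for odd $j$. No three of these six centers are collinear. Given integers $n_j=n_{j+3}\ge0$ and a small $\varepsilon>0$, define
\[
Q_j=\bigl\{\,o_j+y\,v_j+(y^2-\varepsilon y)\,v_j^\perp\;:\;y=\varepsilon^2i,\ i=1,\dots,n_j\,\bigr\}.
\]

\begin{proposition}\label{prop:arms}
Let $m=n_0+n_1+n_2$. For sufficiently small $\varepsilon$, the $2m$ points of $\bigcup_jQ_j$ are in general position and determine exactly $2\binom m5=Z(2m)$ convex pentagons.
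\end{proposition}

\begin{proof}
In the frame $(v_j,v_j^\perp)$, a line through two points of $Q_j$ has slope $-\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$. Direct it along $v_j$. It then has $Q_{j+1}$ and $Q_{j+2}$ strictly to its left, and $Q_{j+3}$, $Q_{j+4}$ and $Q_{j+5}$ strictly to its right. We call these the two \emph{sides of $Q_j$}. General position follows.

Four points $a,b,c,d$ are in convex position exactly when
\[
\sigma(a,b,c)\,\sigma(a,b,d)\,\sigma(a,c,d)\,\sigma(b,c,d)=1 .
\]
This gives the following rules.
\begin{itemize}
\item Four points of $Q_j$ are convex.
\item Three points of $Q_j$ and a point outside $Q_j$ are convex exactly when the last point lies in $Q_{j+1}\cup Q_{j+2}$.
\item Two points of $Q_j$ and two points outside $Q_j$ are convex exactly when the last two are on the same side of $Q_j$.
\item Points from four different clusters are convex exactly when the centers are.
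\end{itemize}
Four consecutive centers $o_j,\dots,o_{j+3}$ are never convex. Indeed, if $i\in\{j+1,j+2\}$ is odd, then $o_i$ is inside the triangle formed by $o_{i-1}$, $o_{i+1}$ and the origin, and the origin lies on the segment $o_jo_{j+3}$.

A $5$-set is convex exactly when all its $4$-subsets are, and we distinguish three cases.

\smallskip\noindent\textbf{Case 1:} at least three points lie in one cluster $Q_j$. The set is convex exactly when its other points lie in $Q_{j+1}\cup Q_{j+2}$.

\smallskip\noindent\textbf{Case 2:} two points lie in $Q_i$, two in $Q_j$ and one in $Q_k$. We need $Q_j,Q_k$ to be on the same side of $Q_i$, and $Q_i,Q_k$ to be on the same side of $Q_j$. We may assume $j-i\in\{1,2,3\}$, and then the only solution is $j=i+2$, $k=i+1$.

\smallskip\noindent\textbf{Case 3:} the set meets at least four clusters. If it meets five, then four of them are consecutive. If it is convex and has two points in $Q_j$, then the other three are on one side of $Q_j$, so again it meets four consecutive clusters. Hence no such set is convex.

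\smallskip
Now split an $m$-set into blocks of sizes $n_0,n_1,n_2$. Each of its $5$-subsets either has at least three elements in one block or splits as $2+2+1$. Since $n_j=n_{j+3}$, Case~1 gives twice as many pentagons as there are subsets of the first kind, and Case~2 gives twice as many as there are of the second kind. The total is $2\binom m5$. \qed
\end{proof}

If all $n_j$ are positive, the hull of this set is a triangle, so $E_{\le0}=3$. If they are all equal, the set also has threefold rotational symmetry.

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

We have shown that the formula of Conjecture~\ref{conj} is correct up to $O(n^3)$ for arbitrary sets in general position, and that it is exact for centrally symmetric ones.

\paragraph{\bf On the Constant $c_5$.}
Dividing Theorem~\ref{thm:main} by $\binom n5$ gives $c_5=1/16$. It also gives the rate of convergence,
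\[
\frac{\mu_5(n)}{\binom n5}=\frac1{16}-\frac{5}{8n}+O\Bigl(\frac1{n^2}\Bigr).
\]

\paragraph{\bf Open Problems.}
\begin{enumerate}
\item Remove the error term for all even $n$. By Theorem~\ref{thm:even}, a counterexample of even size has $E_{\le k}<4\binom{k+2}{2}$ for some $k\le n/2-2$. By Proposition~\ref{prop:arms}, the conjectured bound is attained among such sets, so an argument for them can lose nothing.
\item Find an analogue of Theorem~\ref{thm:even} for odd $n$. In that case $\xi-\frac12\delta s$ is integer-valued, and our parity argument gives no gain. A smallest counterexample to Conjecture~\ref{conj}, if there is one, has odd size~\cite{SMHM}.
\item Do $n$ points in general position on the sphere always determine at least $(\frac1{16}-o(1))\binom n5$ spherical convex pentagons? Our sweep needs an extreme point, which a spherical set need not have.
\end{enumerate}

\begin{thebibliography}{99}

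\bibitem{AF05}
\'Abrego, B.M., Fern\'andez-Merchant, S.: A lower bound for the rectilinear crossing number. Graphs Combin. \textbf{21}, 293--300 (2005)

\bibitem{AF07}
\'Abrego, B.M., Fern\'andez-Merchant, S.: Geometric drawings of $K_n$ with few crossings. J. Combin. Theory Ser. A \textbf{114}, 373--379 (2007)

\bibitem{AGOR}
Aichholzer, O., Garc\'ia, J., Orden, D., Ramos, P.: New lower bounds for the number of $(\le k)$-edges and the rectilinear crossing number of $K_n$. Discrete Comput. Geom. \textbf{38}, 1--14 (2007)

\bibitem{CLKJ}
Choi, I., Lidick\'y, B., Kim, J.H., Joo, W.: New computational bounds for convex $k$-gons: AI-assisted search and flag algebras. arXiv:2612.20719 (2026)

\bibitem{CS}
Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. \textbf{4}, 387--421 (1989)

\bibitem{DL}
Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer (1997)

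\bibitem{Efron}
Efron, B.: The convex hull of a random set of points. Biometrika \textbf{52}, 331--343 (1965)

\bibitem{EORW}
Eppstein, D., Overmars, M., Rote, G., Woeginger, G.: Finding minimum area $k$-gons. Discrete Comput. Geom. \textbf{7}, 45--58 (1992)

\bibitem{EG}
Erd\H{o}s, P., Guy, R.K.: Crossing number problems. Amer. Math. Monthly \textbf{80}, 52--58 (1973)

\bibitem{ES}
Erd\H{o}s, P., Szekeres, G.: A combinatorial problem in geometry. Compositio Math. \textbf{2}, 463--470 (1935)

\bibitem{GHJSV}
Goaoc, X., Hubard, A., de Joannis de Verclos, R., Sereni, J.S., Volec, J.: Limits of order types. arXiv:1811.02236 (2018)

\bibitem{Lovasz}
Lov\'asz, L.: On the number of halving lines. Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math. \textbf{14}, 107--108 (1971)

\bibitem{LVWW}
Lov\'asz, L., Vesztergombi, K., Wagner, U., Welzl, E.: Convex quadrilaterals and $k$-sets. In: Towards a Theory of Geometric Graphs. Contemp. Math., vol.~342, pp.~139--148. AMS (2004)

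\bibitem{MS}
Mackey, J., Subercaseaux, B.: Pentagon minimization without computation. arXiv:2409.17098 (2024)

\bibitem{SMHM}
Subercaseaux, B., Mackey, J., Heule, M.J.H., Martins, R.: Automated mathematical discovery and verification: Minimizing pentagons in the plane. arXiv:2311.03645 (2023)

\end{thebibliography}

\end{document}
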